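\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\rn}[1]{\mathsf{#1}}
\newcommand{\ru}[3]{{\scriptstyle\rn{#1}}\,\dfrac{#2}{#3}}
\newcommand{\DEL}{\mathsf{DEL}}
\newcommand{\PAL}{\mathsf{PAL}}
\newcommand{\OPAL}{\mathsf{OPAL}}
\newcommand{\ODEL}{\mathsf{ODEL}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\Dia}{\Diamond}
\newcommand{\ev}[1]{\langle#1\rangle}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\der}{\Rightarrow}
\newcommand{\Spl}{\mathcal S}
\newcommand{\Dj}{\mathcal D}
\newcommand{\Opt}{\mathsf M}
\newcommand{\cut}{\mathsf{cut}}

\begin{document}
\title{Eliminating Cuts Deep Inside\\ Dynamic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lerouvillois and Stra{\ss}burger recently gave a deep inference system for single-agent Public Announcement Logic, and derived its completeness and cut admissibility from a hypersequent calculus. We extend their theorem to any finite number of S5 agents and to all finite S5 event models, with factual change and without common knowledge. Our proof rests on an internal cut elimination procedure for multi-agent S5, which was missing even for one agent. We also determine which modal rules are needed. Over a fixed core, and with the same rules for every agent, we classify all subsets of the seven rules $\rn{k'},\rn t,\rn{t'},\rn4,\rn{4'},\rn5,\rn{5'}$. Exactly six of them are minimal complete sets for one agent, and exactly four for two or more agents. Cuts can be eliminated syntactically for every complete set.
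\end{abstract}

\section{Introduction}

Dynamic Epistemic Logic ($\DEL$) describes what agents know and how events change their knowledge. Each agent has an $\Sfive$ modality. Events are given by finite event models~\cite{BMS}, and may also change facts~\cite{BEK}. Public Announcement Logic ($\PAL$)~\cite{Plaza} is the case where each event model has one event and facts do not change.

Cut-free calculi for these logics usually have more structure than ordinary sequents. Poggiolesi~\cite{Pog} uses indexed hypersequents for multi-agent $\Sfive$, and Frittella et al.~\cite{Fri} use a display calculus for epistemic actions. Lerouvillois and Poggiolesi prove cut admissibility for dynamic hypersequents, first for single-agent $\PAL$~\cite{LP1} and then for multi-agent $\DEL$ without factual change~\cite{LP2}.

Deep inference~\cite{Gug,GGP} works on formulas alone. Stouppa~\cite{Sto} gave a deep inference system for $\Sfive$, and Br\"unnler~\cite[\S2.3]{Bru10} gave systems for the modal cube. Lerouvillois and Stra{\ss}burger~\cite{LS} introduced the system $\OPAL$ for single-agent $\PAL$, and proved soundness, completeness and cut admissibility. All three works import cut admissibility from hypersequents or nested sequents. The following problems are left open in~\cite[\S\S7--8]{LS}: to treat several agents, to treat general events, to eliminate cuts internally (even for single-agent $\Sfive$), and to explain which modal rules are \emph{down-rules}, needed for completeness, and which are eliminable \emph{up-rules}. On the last point, the systems of~\cite{Sto} and~\cite{LS} make opposite choices.

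We answer these four questions. We define a system $\ODEL[X]$ for $\DEL$ with $n\ge1$ agents and finite $\Sfive$ event models, without common knowledge. It consists of a fixed core and a subset $X$ of the seven modal rules compared in~\cite[\S7]{LS}, the same for all agents. Our main result, Theorem~\ref{thm:main}, says that $\ODEL[X]$ is complete exactly when $X$ contains one of
\begin{equation}\label{eq:many}
\{\rn{t'},\rn{5'}\}\qquad
\{\rn{k'},\rn t,\rn4,\rn5\}\qquad
\{\rn{k'},\rn t,\rn{4'},\rn5\}\qquad
\{\rn{k'},\rn t,\rn5,\rn{5'}\},
\end{equation}
or $n=1$ and $X$ contains one of
\begin{equation}\label{eq:one}
\{\rn{k'},\rn{t'},\rn4,\rn5\}\qquad
\{\rn{k'},\rn{t'},\rn{4'},\rn5\}.
\end{equation}
In each of these cases, a syntactic procedure eliminates the cut and those of the seven rules that are not in $X$. The theorem of~\cite{LS} follows from the case of one agent, public announcements, and the second set in~\eqref{eq:many}. Even there we obtain more, since two rules of $\OPAL$ turn out to be redundant.

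For formulas without events, the procedure transforms derivations of the system directly. It uses neither semantics nor a cut elimination theorem for another calculus. Several of its ideas have precedents. Bringing deep proofs into a sequent-like shape is the idea of splitting~\cite{Gug}, and the shape we reach resembles a nested sequent proof~\cite{Bru10}. Atomic cuts are removed by substitution, as in~\cite{Bru03}. For modal cuts we prove that a display rule, in the sense of~\cite{Bel,Kas,GPT}, is admissible. Events are handled by applying the usual reduction translation~\cite{BMS,BEK} to each step of a proof, whereas~\cite{LP1,LP2} avoid that translation. That cut-free completeness depends on the choice of modal rules was observed by Br\"unnler~\cite[Fact~2.10, Remark~2.57]{Bru10}.

Sections~\ref{sec:DEL} and~\ref{sec:DI} present the logic and the proof systems, and Section~\ref{sec:sound} shows soundness. Sections~\ref{sec:split} and~\ref{sec:cut} prove splitting and cut elimination for one choice of $X$. Section~\ref{sec:compl} transfers the result to the other sets in~\eqref{eq:many} and~\eqref{eq:one}, and Section~\ref{sec:incompl} shows that the list is exhaustive.

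\section{Syntax and Semantics of $\DEL$}\label{sec:DEL}

Fix a set of $n\ge1$ \defn{agents} $a,b,\ldots$ and a countably infinite set of \defn{atoms} $p,q,\ldots$. The \defn{formulas} are given by
\[
A,B::=\top\mid\bot\mid p\mid\bar p\mid A\wedge B\mid A\vee B\mid\Box_aA\mid\Dia_aA\mid[\alpha]A\mid\ev\alpha A
\]
where $\alpha$ is an event of an event model. An \defn{event model} is a finite nonempty set of \defn{events} with an equivalence relation $\sim_a$ for each agent. Each event $\alpha$ has a \defn{precondition} $P_\alpha$ and, for each atom $p$, a \defn{postcondition} $\sigma_\alpha(p)$. These are previously constructed formulas, and $\sigma_\alpha(p)=p$ for all but finitely many $p$. An event always comes with its model. We fix an order on each model, so that conjunctions and disjunctions over a $\sim_a$-class are definite formulas. The \defn{size} of $[\alpha]A$ and of $\ev\alpha A$ includes the sizes of all preconditions and nontrivial postconditions in the model of $\alpha$.

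\defn{Negation} $\bar A$ is defined by De Morgan duality, with $\overline{[\alpha]A}=\ev\alpha\bar A$. It preserves size. We write $A\to B$ for $\bar A\vee B$. Atoms, negated atoms and units are \defn{basic} formulas, denoted by $\ell$. We put $\sigma_\alpha(\bar p)=\overline{\sigma_\alpha(p)}$, $\sigma_\alpha(\top)=\top$ and $\sigma_\alpha(\bot)=\bot$. A formula is \defn{static} if it contains no event. It is a \defn{$\PAL$-formula} if every event model in it, at any level of nesting, has one event and trivial postconditions.

\begin{definition}
An \defn{epistemic model} $\mathcal M$ is a Kripke model with an equivalence relation $\sim_a$ for each agent. Forcing for the static connectives is as usual. For an event $\alpha$ of an event model $\mathcal E$,
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
\mathcal M,w\Vdash[\alpha]A&\mathcal M,w\Vdash P_\alpha\text{ implies }\mathcal M\otimes\mathcal E,(w,\alpha)\Vdash A,\\
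\mathcal M,w\Vdash\ev\alpha A&\mathcal M,w\Vdash P_\alpha\text{ and }\mathcal M\otimes\mathcal E,(w,\alpha)\Vdash A.
\end{array}
\]
The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(v,\beta)$ with $\mathcal M,v\Vdash P_\beta$. Its relations are defined componentwise, and $p$ holds at $(v,\beta)$ iff $\mathcal M,v\Vdash\sigma_\beta(p)$. A formula is \defn{valid} if it holds at every world of every epistemic model.
\end{definition}

The \defn{theorems of $\Sfive_n$} are the static formulas obtained by modus ponens and necessitation from the instances of propositional tautologies and of the axioms $\rn K$, $\rn T$, $\rn5$:
\[
\Box_a(A\to B)\to(\Box_aA\to\Box_aB)\qquad\Box_aA\to A\qquad\Dia_aA\to\Box_a\Dia_aA .
\]
We use the following standard result, see~\cite[Ch.~3]{FHMV}.

\begin{theorem}\label{thm:hilbert}
A static formula is valid iff it is a theorem of\/ $\Sfive_n$.
\end{theorem}

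\section{A Deep Inference System for $\DEL$}\label{sec:DI}

Figure~\ref{fig:rules} shows the rules. For $X\subseteq\Opt$, the system $\ODEL[X]$ consists of the core and the rules in $X$, each for all agents. We call $X$ \defn{adequate} if it contains a set in~\eqref{eq:many}, or if $n=1$ and it contains a set in~\eqref{eq:one}.

\begin{figure}[t]
\centering
Static core rules
\begin{gather*}
\ru{\top}{\top}{\top\wedge\top}\qquad
\ru{ai}{\top}{\bar p\vee p}\qquad
\ru{c}{A\vee A}{A}\qquad
\ru{w}{\bot}{A}\qquad
\ru{s}{(A\vee C)\wedge(B\vee D)}{(A\vee B)\vee(C\wedge D)}\\[1ex]
\ru{\equiv}{A}{B}\ (A\equiv B)\qquad
\ru{e}{\top}{\Box_a\top}\qquad
\ru{k}{\Box_a(A\vee B)}{\Box_aA\vee\Dia_aB}
\end{gather*}
Dynamic core rules
\begin{gather*}
\ru{e_{[\cdot]}}{\sigma_\alpha(\ell)}{[\alpha]\ell}\qquad
\ru{k'_{[\cdot]}}{[\alpha]A\wedge[\alpha]B}{[\alpha](A\wedge B)}\qquad
\ru{n}{\bar P_\alpha}{[\alpha]A}\qquad
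\ru{r}{P_\alpha\wedge[\alpha]A}{\ev\alpha A}\\[1ex]
\ru{p_\Dia}{\Dia_a\ev\beta A}{[\alpha]\Dia_aA}\ (\beta\sim_a\alpha)\qquad
\ru{p_\Box}{\bigwedge_{\beta\sim_a\alpha}\Box_a[\beta]A}{[\alpha]\Box_aA}
\end{gather*}
The set $\Opt$ of optional rules
\begin{gather*}
\ru{k'}{\Box_aA\wedge\Box_aB}{\Box_a(A\wedge B)}\qquad
\ru{t}{A}{\Dia_aA}\qquad
\ru{4}{\Box_aA}{\Box_a\Box_aA}\qquad
\ru{5}{\Dia_aA}{\Box_a\Dia_aA}\\[1ex]
\ru{t'}{\Box_aA}{A}\qquad
\ru{4'}{\Dia_a\Dia_aA}{\Dia_aA}\qquad
\ru{5'}{\Dia_a\Box_aA}{\Box_aA}
\end{gather*}
The cut rule
\[\ru{cut}{A\wedge\bar A}{\bot}\]
\caption{The rules of $\ODEL[X]$, and the cut}\label{fig:rules}
\end{figure}

A \defn{context} $C\{\cdot\}$ is a formula with one hole, which does not lie inside an event. The equivalence $\equiv$ is generated, in all contexts, by associativity and commutativity of $\vee$ and by $\bot\vee A\equiv A$. We decompose each use of the rule $\equiv$ into uses of these three equations. The rules $\equiv$, $\rn c$ and $\rn w$ are \defn{structural}.

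Let $X_0=\{\rn{k'},\rn t,\rn4,\rn5\}$. For one agent and $\PAL$-formulas, the system $\OPAL$ of~\cite{LS} consists of the rules of $\ODEL[X_0]$ and the two rules
\begin{equation}\label{eq:extra}
\ru{k_{[\cdot]}}{[\alpha](A\vee B)}{[\alpha]A\vee\ev\alpha B}\qquad\qquad
\ru{k_{\ev\cdot}}{\ev\alpha A}{[\alpha]A}\;.
\end{equation}

\begin{definition}
A \defn{step} $C\{R\}\step C\{R'\}$ rewrites the premise $R$ of a rule instance into its conclusion $R'$. We write $A\der_XB$ if a finite sequence of steps of $\ODEL[X]$ leads from $A$ to $B$, and $\vdash_XA$ if $\top\der_XA$. Such sequences are called \defn{derivations} and \defn{proofs}, respectively. We omit $X$ when it is clear.
\end{definition}

Every open deduction derivation~\cite{GGP,LS} can be written as a sequence of steps, and conversely, so we can work with sequences throughout.

The set $\Dj(A)$ of \defn{disjuncts} of $A$ is given by $\Dj(A\vee B)=\Dj(A)\cup\Dj(B)$, $\Dj(\bot)=\emptyset$, and $\Dj(A)=\{A\}$ otherwise. Adapting a notion of~\cite{LS}, we call a static context \defn{tame} if only disjunctions and boxes $\Box_a$ lie above its hole. The letter $T$ always denotes a tame context.

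\begin{lemma}\label{lem:basic}
The following hold for every $X\subseteq\Opt$.
\begin{enumerate}
\item[(a)] If $\Dj(A)\subseteq\Dj(B)$, then $A\der B$ by structural steps that have only disjunctions above them.
\item[(b)] $\Box_aA\vee\Box_aB\der\Box_a(A\vee B)$ and $[\alpha]A\vee[\alpha]B\der[\alpha](A\vee B)$ by structural steps.
\item[(c)] If $\vdash A$, then $\vdash\Box_aA$. If $\vdash G\vee A$ and $\vdash G\vee B$, then $\vdash G\vee(A\wedge B)$.
\item[(d)] If $\rn{k'}\in X$, $\vdash T\{A\}$ and $\vdash T\{B\}$, then $\vdash T\{A\wedge B\}$.
\item[(e)] For static $A$, $B$ and $C\{\cdot\}$, we have $\vdash A\to A$, and $\vdash A\to B$ implies $\vdash C\{A\}\to C\{B\}$.
\item[(f)] All static instances of tautologies and of the axiom $\rn K$ are provable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Remove repeated disjuncts by $\rn c$, add the missing ones by $\rn w$, and rearrange by $\equiv$.

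(b) Weaken both $A$ and $B$ to $A\vee B$, and contract.

(c) For the first claim, apply $\rn e$ and run the proof of $A$ inside the box. For the second, apply the rule $\top$, run the two proofs side by side, and apply $\rn s$ and $\rn c$.

(d) As in~\cite[\S6]{LS}, we have $T\{A\}\wedge T\{B\}\der T\{A\wedge B\}$ by induction on $T$, using $\rn s$ and $\rn c$ at a disjunction and $\rn{k'}$ at a box.

(e) The relation $\vdash A\to B$ is reflexive on basic formulas, by $\rn{ai}$ and $\equiv$. It is compatible with $\wedge$ and $\vee$ by the rules $\top$ and $\rn s$, and with $\Box_a$ and $\Dia_a$ by the rules $\rn e$ and $\rn k$. Both claims follow by induction.

(f) For a tautology $F$, use induction on the number of conjunctions outside modalities. If $F\equiv G\vee(A\wedge B)$, apply (c) to the tautologies $G\vee A$ and $G\vee B$. Otherwise $\Dj(F)$ contains $\top$ or a formula and its negation, and we use (e) and (a). For $\rn K$, start from $\Box_a(A\to B)\to\Box_a(A\to B)$ and apply $\equiv$ and $\rn k$ on the right.\qed
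\end{proof}

We will often use (a) without mention.

\section{Soundness}\label{sec:sound}

\begin{theorem}[Soundness]\label{thm:sound}
If $B$ can be derived from $A$ in $\ODEL[\Opt]+\cut$, possibly using the rules~\eqref{eq:extra}, then $A\to B$ is valid.
\end{theorem}

\begin{proof}
The premise of each rule implies its conclusion. For the static rules this is standard. The rules $\rn{p_\Dia}$ and $\rn{p_\Box}$ are sound because the $a$-successors of $(w,\alpha)$ are the pairs $(v,\beta)$ with $v\sim_aw$, $\beta\sim_a\alpha$ and $\mathcal M,v\Vdash P_\beta$. The other dynamic rules follow directly from the forcing clauses. Finally, validity of an implication is preserved by all contexts, since $\mathcal M\otimes\mathcal E$ is again an epistemic model.\qed
\end{proof}

\section{Splitting}\label{sec:split}

In this section all formulas are static, and $\vdash$ means $\vdash_{X_0}$. We show that every proof can be rearranged so that no work is done under a diamond, and the two sides of a conjunction are proved separately.

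\begin{definition}
A \defn{tame step} is a step in a tame context by one of the rules $\equiv,\rn c,\rn w,\rn{ai},\rn e,\rn k,\rn t,\rn4,\rn5$. A \defn{join} infers $T\{A\wedge B\}$ from $T\{A\}$ and $T\{B\}$. A \defn{split proof} is built from $\top$ by tame steps and joins, and $\Spl$ is the set of formulas that have one. We write $A\preceq B$ if $T\{A\}\in\Spl$ implies $T\{B\}\in\Spl$ for every tame $T$.
\end{definition}

By Lemma~\ref{lem:basic}(d), a split proof is a proof in $\ODEL[X_0]$ of a particular shape. We call an occurrence of a subformula \defn{tame} if its context is tame.

\begin{lemma}\label{lem:repl}
(a) $A_1\wedge A_2\preceq A_i$ for $i=1,2$.\quad
(b) $\Box_aA\preceq A$.\quad
(c) If $A\preceq B$, then $\Dia_aA\preceq\Dia_aB$.
\end{lemma}

\begin{proof}
Because of contraction, we treat several occurrences at once. Let $F\in\Spl$, and mark any set of tame occurrences in $F$: of $A_1\wedge A_2$ for (a), of formulas beginning with $\Box_a$ for (b), and of $\Dia_aA$ for (c). Obtain $F^\sharp$ by replacing the marked conjunctions by $A_i$, by deleting the marked boxes, or by replacing the marked $\Dia_aA$ by $\Dia_aB$, respectively. We show $F^\sharp\in\Spl$ by induction on the split proof of $F$. For $F=\top$ nothing is marked.

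Consider the last inference, with context $T$. Copy the marks in $T$ to the premises, and note that $T^\sharp$ is tame. Copy the marks that lie in the instance of a schematic letter to every instance of that letter in the premise. There are two such instances for $\rn c$ and none for $\rn w$. The copied marks are on tame occurrences. No mark lies inside a conjunct of a join, or strictly below the diamond in the conclusion of $\rn t$, $\rn k$ or $\rn5$. Hence, if there are no further marks, $\sharp$ turns the inference into one of the same kind, and the induction hypothesis suffices.

It remains to treat marks on connectives displayed in the conclusion of the inference.

(a) The conjunction of a join is marked. The induction hypothesis for the $i$-th premise gives $F^\sharp$.

(b) If the box of $\rn e$ or $\rn5$ is marked, premise and conclusion become equal under $\sharp$. The same holds for $\rn4$, if we mark the box in the premise exactly when both boxes in the conclusion are marked. If the box of $\Box_a(U\vee V)\step\Box_aU\vee\Dia_aV$ is marked, we also mark it in the premise. The step becomes $U^\sharp\vee V\step U^\sharp\vee\Dia_aV$, which is a tame step by $\rn t$.

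(c) If the diamond of $\rn5$ is marked, we also mark it in the premise and obtain an instance of $\rn5$. If the diamond of $\rn t$ or $\rn k$ is marked, the induction hypothesis gives $T^\sharp\{A\}\in\Spl$ or $T^\sharp\{\Box_a(U^\sharp\vee A)\}\in\Spl$. The occurrence of $A$ shown is tame, so we may replace it by $B$. We then apply $\rn t$ or $\rn k$.\qed
\end{proof}

\begin{theorem}[Splitting]\label{thm:split}
For static $F$, we have $\vdash F$ iff $F\in\Spl$.
\end{theorem}

\begin{proof}
Only the direction from left to right remains. The preorder $\preceq$ is preserved by all static contexts. For $\vee$ and $\Box_a$ this holds by definition, and for $\Dia_a$ by Lemma~\ref{lem:repl}(c). For $\wedge$, let $A\preceq B$ and $T\{A\wedge D\}\in\Spl$. Lemma~\ref{lem:repl}(a) gives $T\{A\},T\{D\}\in\Spl$. Hence $T\{B\}\in\Spl$, and a join gives $T\{B\wedge D\}\in\Spl$. The other side is symmetric.

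Next, $R\preceq R'$ for every rule instance $R\step R'$. This is immediate except for $\top$, $\rn s$ and $\rn{k'}$. The rule $\top$ is a join of $T\{\top\}$ with itself. For $\rn s$, Lemma~\ref{lem:repl}(a) gives $T\{A\vee C\}$ and $T\{B\vee D\}$. We weaken these to $T\{(A\vee B)\vee C\}$ and $T\{(A\vee B)\vee D\}$, and join. For $\rn{k'}$, we obtain $T\{\Box_aA\}$ and $T\{\Box_aB\}$ in the same way, and join.

Thus $\vdash F$ implies $\top\preceq F$, and so $F\in\Spl$.\qed
\end{proof}

In particular, parts (a) and (b) of Lemma~\ref{lem:repl} hold for provability. They extend to all tame contexts the static case of the two inversion lemmas in~\cite[\S6]{LS}.

\section{Cut Elimination}\label{sec:cut}

We keep writing $\vdash$ for $\vdash_{X_0}$, and begin with static formulas. Up to $\equiv$, the last inference of a split proof has one or two premises $K\vee R_i$ and the conclusion $K\vee R$, and is of one of two kinds.
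\begin{itemize}
\item It is \defn{outer} if there is no box above the hole of its context. Then $R_i$ and $R$ are the formulas placed in the hole.
\item It is \defn{$b$-inner} if the outermost box above the hole is a $\Box_b$. Then $R_i$ and $R$ are the subformulas beginning with that box.
\end{itemize}
In both cases the inference can be \emph{repeated} in any tame context: if $\vdash T\{R_i\}$ for all $i$, then $\vdash T\{R\}$.

Call a formula \defn{$a$-modal} if each of its disjuncts begins with $\Box_a$ or $\Dia_a$. The rules $\rn4$ and $\rn5$ and Lemma~\ref{lem:basic}(b) give
\begin{equation}\label{eq:absorb}
\Box_aE\vee M\der\Box_a(E\vee M)\qquad\text{for $a$-modal $M$.}
\end{equation}

\begin{lemma}\label{lem:flat}
Let $E$ and $M$ be static, and let $M$ be $a$-modal. If $\vdash E\vee M$, then $\vdash\Box_aE\vee M$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:split}, it suffices to show the following by induction on a split proof of $F$: for all $E$ and all $a$-modal $M$ with $\Dj(F)\subseteq\Dj(E\vee M)$, we have $\vdash\Box_aE\vee M$. In proving this we may assume that no disjunct of $E$ is $a$-modal. Indeed, we can move such disjuncts to $M$, and move them back afterwards by~\eqref{eq:absorb}.

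If $F=\top$, then $\vdash E$, and so $\vdash\Box_aE$. If the last inference is outer and structural, the disjuncts of its premise are among those of $F$, and the induction hypothesis applies. Four cases remain.
\begin{enumerate}
\item The inference is an outer join, an outer $\rn{ai}$, an outer modal step for an agent $b\ne a$, or $b$-inner with $b\ne a$. Then $\Dj(R)\subseteq\Dj(E)$. The induction hypothesis gives $\vdash\Box_a(E\vee R_i)\vee M$. We repeat the inference inside the box and contract.
\item It is an outer $\rn k$, $\rn4$ or $\rn5$ for $a$, or it is $a$-inner. Then the $R_i$ are $a$-modal and $\Dj(R)\subseteq\Dj(M)$. The induction hypothesis gives $\vdash\Box_aE\vee M\vee R_i$. We repeat the inference and contract.
\item It is an outer $\rn e$ for $a$. Then $\Box_a\top\in\Dj(M)$, so $\vdash M$.
\item It is an outer $\rn t$ for $a$. Then $\Dia_aR_1\in\Dj(M)$. The induction hypothesis gives $\vdash\Box_a(E\vee R_1)\vee M$. By $\rn k$ we get $\vdash\Box_aE\vee\Dia_aR_1\vee M$, and we contract.\qed
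\end{enumerate}
\end{proof}

\begin{corollary}[Rotation]\label{cor:rot}
For static $E$ and $B$, we have $\vdash E\vee\Box_aB$ iff\/ $\vdash\Box_aE\vee B$.
\end{corollary}

\begin{proof}
From left to right, Lemma~\ref{lem:flat} gives $\vdash\Box_aE\vee\Box_aB$, and Lemma~\ref{lem:repl}(b) deletes the second box. The converse is symmetric.\qed
\end{proof}

Rotation allows us to perform every cut outside all modalities.

\begin{lemma}\label{lem:cut}
For static $G$, $H$ and $A$, if $\vdash G\vee A$ and $\vdash H\vee\bar A$, then $\vdash G\vee H$.
\end{lemma}

\begin{proof}
The main induction is on the size of $A$. By symmetry we may assume that $A$ is $\bot$, a disjunction, an atom, or $\Dia_aB$. The case $A=\bot$ is a weakening. If $A=A_1\vee A_2$, Lemma~\ref{lem:repl}(a) gives $\vdash H\vee\bar A_1$ and $\vdash H\vee\bar A_2$. We apply the induction hypothesis twice and contract.

Let $A$ be an atom or $\Dia_aB$. By a side induction on a split proof of $F$, we show that
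\[
\text{if }\Dj(H)\subseteq\Dj(N)\text{ and }\Dj(F)\subseteq\Dj(N)\cup\{A\},\text{ then }\vdash N.
\]
The lemma is the case $F=G\vee A$ and $N=G\vee H$.

If $F=\top$, then $\top\in\Dj(N)$. An outer structural step is covered directly by the side induction hypothesis. For any other last inference, that hypothesis, applied with $N\vee R_i$ in place of $N$, gives $\vdash N\vee R_i$. If $A\notin\Dj(R)$, then $\Dj(R)\subseteq\Dj(N)$, so we repeat the inference and contract. If $A\in\Dj(R)$, the inference is an outer $\rn{ai}$, $\rn t$ or $\rn k$. Note that $\vdash N\vee\bar A$, by weakening.
\begin{itemize}
\item For $\rn{ai}$ we have $\bar A\in\Dj(N)$. So $\vdash N\vee\bar A$ gives $\vdash N$.
\item For $\rn t$ we have $R_1=B$, so $\vdash N\vee B$. From $\vdash N\vee\Box_a\bar B$ we get $\vdash N\vee\bar B$ by Lemma~\ref{lem:repl}(b). The main induction hypothesis gives $\vdash N$.
\item For $\rn k$ we have $R_1=\Box_a(U\vee B)$ with $\Box_aU\in\Dj(N)$. Rotating $N\vee\Box_a(U\vee B)$ and $N\vee\Box_a\bar B$ gives
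\[
\vdash\Box_aN\vee U\vee B\qquad\text{and}\qquad\vdash\Box_aN\vee\bar B .
\]
The main induction hypothesis gives $\vdash\Box_aN\vee U$. Rotating back, we get $\vdash N\vee\Box_aU$, and hence $\vdash N$.\qed
\end{itemize}
\end{proof}

\begin{theorem}[Static cut elimination]\label{thm:static}
Every proof in $\ODEL[\Opt]+\cut$ that consists of static formulas can be effectively transformed into a proof in $\ODEL[X_0]$ with the same conclusion.
\end{theorem}

\begin{proof}
We follow the proof step by step. Suppose that $\vdash C\{R\}$, and that the next step $C\{R\}\step C\{R'\}$ is not in $\ODEL[X_0]$. We claim that $\vdash\bar R\vee R'$. For a cut, this is Lemma~\ref{lem:basic}(e). For $\rn{t'}$, $\rn{4'}$ and $\rn{5'}$, the step $\overline{R'}\step\bar R$ is an instance of $\rn t$, $\rn4$ and $\rn5$, respectively, and we apply it to $\overline{R'}\vee R'$. Lemma~\ref{lem:basic}(e) now gives $\vdash C\{R\}\to C\{R'\}$, and Lemma~\ref{lem:cut} gives $\vdash C\{R'\}$. All the inductions used are explicit transformations of proofs.\qed
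\end{proof}

\begin{corollary}\label{cor:hilbert}
From a derivation of $A$ as a theorem of\/ $\Sfive_n$, one can construct a proof of $A$ in $\ODEL[X_0]$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:basic} covers tautologies, $\rn K$ and necessitation. The axioms $\rn T$ and $\rn5$ follow from $\bar A\vee A$ and $\Box_a\bar A\vee\Dia_aA$ by the rules $\rn t$ and $\rn5$. Modus ponens is Lemma~\ref{lem:cut}.\qed
\end{proof}

We now turn to events. The static translation $A^\circ$ is defined by recursion on size. It fixes basic formulas and commutes with the static connectives. Writing $Q_\alpha=P_\alpha^\circ$, we put
\[
([\alpha]A)^\circ=\bar Q_\alpha\vee(A^\circ)^\alpha\qquad\qquad
(\ev\alpha A)^\circ=Q_\alpha\wedge(A^\circ)^\alpha .
\]
Here $B^\alpha$ is defined for static $B$. The operation commutes with $\wedge$ and $\vee$, and
\[
\ell^\alpha=\sigma_\alpha(\ell)^\circ\qquad
(\Box_aB)^\alpha=\bigwedge_{\beta\sim_a\alpha}\Box_a(\bar Q_\beta\vee B^\beta)\qquad
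(\Dia_aB)^\alpha=\bigvee_{\beta\sim_a\alpha}\Dia_a(Q_\beta\wedge B^\beta).
\]
The clauses come in dual pairs, so both operations commute with negation.

\begin{lemma}\label{lem:back}
For every formula $A$, there is a derivation from $A^\circ$ to $A$ that uses only structural rules and dynamic core rules.
\end{lemma}

\begin{proof}
We use induction on size. Only the cases $[\alpha]A$ and $\ev\alpha A$ need an argument. For every $\beta$ in the model of $\alpha$, the induction hypothesis gives $Q_\beta\der P_\beta$, $\bar Q_\beta\der\bar P_\beta$ and $\ell^\beta\der\sigma_\beta(\ell)$. By a side induction on the static formula $B$, we show for all these $\beta$ that
\begin{equation}\label{eq:back}
B^\beta\der[\beta]B\qquad
\bar Q_\beta\vee B^\beta\der[\beta]B\qquad
Q_\beta\wedge B^\beta\der\ev\beta B .
\end{equation}
The second claim follows from the first by $\rn n$ and $\rn c$, and the third follows from the first by $\rn r$. For the first claim, use $\rn{e_{[\cdot]}}$ if $B$ is basic, $\rn{k'_{[\cdot]}}$ if it is a conjunction, and Lemma~\ref{lem:basic}(b) if it is a disjunction. If $B=\Box_aB'$, apply the second claim for $B'$ under each box, and then $\rn{p_\Box}$. If $B=\Dia_aB'$, apply the third claim for $B'$ under each diamond, then $\rn{p_\Dia}$ to each disjunct, and contract.

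Taking $B=A^\circ$ in~\eqref{eq:back}, we get $([\alpha]A)^\circ\der[\alpha]A^\circ\der[\alpha]A$, and likewise for $\ev\alpha A$.\qed
\end{proof}

\begin{lemma}\label{lem:forth}
From a step $A\step B$ of\/ $\ODEL[\Opt]+\cut$, or a step by a rule in~\eqref{eq:extra}, one can construct a derivation of $A^\circ\to B^\circ$ as a theorem of\/ $\Sfive_n$.
\end{lemma}

\begin{proof}
An instance of a static rule or of the cut translates into a static instance of the same rule, and each of these rules is a theorem scheme of $\Sfive_n$. Unfolding the definitions shows that each dynamic rule, including those in~\eqref{eq:extra}, translates into a tautology. For instance, the translated premise of $\rn{p_\Box}$ is $(\Box_aA^\circ)^\alpha$, and that of $\rn{p_\Dia}$ is a disjunct of $(\Dia_aA^\circ)^\alpha$.

It remains to pass through the context. The static connectives preserve derivable implications. For $[\alpha]$ and $\ev\alpha$, it suffices to show that if $F$ is a theorem, then so is $Q_\alpha\to F^\alpha$. We prove this for all events of the model at once, by induction on the derivation of $F$.

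Tautologies and modus ponens are preserved, because $(\cdot)^\alpha$ commutes with the Boolean operations. For necessitation, we necessitate $Q_\beta\to F^\beta$ for all $\beta\sim_a\alpha$ and take the conjunction. For $\rn K$, we use normality of $\Box_a$ in each conjunct. For $\rn T$, note that $(\Box_aB)^\alpha$ has the conjunct $\Box_a(Q_\alpha\to B^\alpha)$. For $\rn5$, note that $(\Dia_aB)^\beta$ is the same formula $M$ for all $\beta\sim_a\alpha$. Since $M$ is a disjunction of $\Dia_a$-formulas, it implies $\Box_aM$, and hence $(\Box_a\Dia_aB)^\alpha$.\qed
\end{proof}

\begin{theorem}[Cut elimination]\label{thm:cut}
Every proof of $A$ in $\ODEL[\Opt]+\cut$, possibly using the rules~\eqref{eq:extra}, can be effectively transformed into a proof of $A$ in $\ODEL[X_0]$. The result is a split proof of $A^\circ$, followed by structural and dynamic core steps.
\end{theorem}

\begin{proof}
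Apply Lemma~\ref{lem:forth} to each step. As $\top^\circ=\top$, modus ponens gives a derivation of $A^\circ$ in $\Sfive_n$. Now apply Corollary~\ref{cor:hilbert}, Theorem~\ref{thm:split} and Lemma~\ref{lem:back}.\qed
\end{proof}

\section{Completeness}\label{sec:compl}

We show that every adequate set can simulate split proofs. In the next three lemmas all formulas are static.

\begin{lemma}\label{lem:four}
Let $\rn{4'}\in X\subseteq\{\rn{k'},\rn t,\rn{t'},\rn{4'},\rn5\}$. If $\vdash_XC\{\Box_aA\}$, then $\vdash_XC\{\Box_a\Box_aA\}$.
\end{lemma}

\begin{proof}
We show, by induction on the length of a proof, that any set of marked boxes in its conclusion can be doubled. Marks in the context or in a schematic letter of the last step are copied to the premise. A box displayed in the conclusion belongs to $\rn e$, $\rn5$, $\rn{k'}$ or $\rn k$. Suppose that it is marked. For $\rn e$ and $\rn5$, we apply the rule twice. For $\rn{k'}$, we mark both boxes in the premise and apply the rule twice. For $\rn k$, we mark the box in the premise and use
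\[
\Box_a\Box_a(U\vee V)\step\Box_a(\Box_aU\vee\Dia_aV)\step\Box_a\Box_aU\vee\Dia_a\Dia_aV\step\Box_a\Box_aU\vee\Dia_aV .
\]
In all other cases the step remains an instance of the same rule.\qed
\end{proof}

\begin{lemma}\label{lem:two}
Let $X=\{\rn{t'},\rn{5'}\}$. If $F\in\Spl$, then $\vdash_XF$.
\end{lemma}

\begin{proof}
Here $\vdash$ means $\vdash_X$. Necessitation, $\rn k$ and $\rn{5'}$ show that
\begin{equation}\label{eq:flat}
\vdash H\vee\Box_aB\quad\text{implies}\quad\vdash\Box_aH\vee\Box_aB .
\end{equation}
With $\rn{t'}$ we obtain rotation: $\vdash H\vee\Box_aB$ iff $\vdash\Box_aH\vee B$. Given a tame $T$, we rotate at each box above the hole, starting with the outermost one. This yields a formula $H$ such that, for all $A$, we have $\vdash T\{A\}$ iff $\vdash H\vee A$. So an inference preserves provability in all tame contexts as soon as it does so in the contexts $H\vee\{\cdot\}$. This applies to joins, by Lemma~\ref{lem:basic}(c), and to the following three inferences.
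\begin{enumerate}
\item[(i)] From $\Box_aA$ to $\Box_a\Box_aA$. If $\vdash H\vee\Box_aA$, then $\vdash\Box_aH\vee\Box_aA$ by~\eqref{eq:flat}. Rotation gives $\vdash H\vee\Box_a\Box_aA$.
\item[(ii)] From $A$ to $\Box_a\Dia_aA$. If $\vdash H\vee A$, then $\vdash\Box_aH\vee\Dia_aA$ by necessitation and $\rn k$. Rotation gives $\vdash H\vee\Box_a\Dia_aA$.
\item[(iii)] From $\Box_a(U\vee A)$ to $\Box_aU\vee\Box_a\Dia_aA$. If $\vdash H\vee\Box_a(U\vee A)$, then~\eqref{eq:flat} and $\rn k$ give $\vdash\Box_aH\vee\Box_aU\vee\Dia_aA$. By (i) and Lemma~\ref{lem:basic}(b), we get $\vdash\Box_a(H\vee\Box_aU)\vee\Dia_aA$. Now rotate.
\end{enumerate}
Obtain $F^*$ from $F$ by replacing every tame occurrence of a formula $\Dia_aA$, for any agent $a$, by $\Box_a\Dia_aA$. Then $F^*\der F$ by $\rn{t'}$, and $T\{A\}^*=T^*\{A^*\}$ with $T^*$ tame. It therefore suffices to show $\vdash F^*$, by induction on the split proof of $F$.

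Structural steps and steps by $\rn{ai}$ and $\rn e$ translate into steps by the same rule. Steps by $\rn4$ and $\rn5$ translate into instances of (i). For a step by $\rn t$ or $\rn k$ that creates $\Dia_aA$, we use $A^*\der A$ and then (ii) or (iii). For a join that creates $A\wedge B$, we use $A^*\der A$ and $B^*\der B$, and then join.\qed
\end{proof}

\begin{lemma}\label{lem:adequate}
If $X$ is adequate, then every split proof of $F$ can be effectively transformed into a proof of $F$ in $\ODEL[X]$.
\end{lemma}

\begin{proof}
We may assume that $X$ is one of the six listed sets. The case $X_0$ is trivial, and $\{\rn{t'},\rn{5'}\}$ is Lemma~\ref{lem:two}. For the other two sets in~\eqref{eq:many}, only the rule $\rn4$ is missing. It is supplied either by Lemma~\ref{lem:four} or by
\[
\Box_aA\step\Dia_a\Box_aA\step\Box_a\Dia_a\Box_aA\step\Box_a\Box_aA ,
\]
which uses $\rn t$, $\rn5$ and $\rn{5'}$.

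Now let $n=1$ and let $X$ be in~\eqref{eq:one}. We show $\vdash_X\Box F$ by induction on the split proof, and then apply $\rn{t'}$. We start from $\Box\top$ and perform each inference in the tame context $\Box T$ instead of $T$. Joins are available by Lemma~\ref{lem:basic}(d). The rule $\rn4$ is in $X$ or is supplied by Lemma~\ref{lem:four}. For a step by $\rn t$, there is now a box above the hole, and the scope of the innermost one is $U\vee A$ up to $\equiv$. Since there is only one agent, we can use
\[
\Box(U\vee A)\step\Box U\vee\Dia A\step\Box U\vee\Box\Dia A\der\Box(U\vee\Dia A).
\]
All other steps are in $\ODEL[X]$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:compl}
If $X$ is adequate and $A$ is valid, then $\vdash_XA$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:back} for $\bar A$ and Theorem~\ref{thm:sound}, the formula $\overline{A^\circ}\to\bar A$ is valid. So $A^\circ$ is valid. It has a split proof by Theorem~\ref{thm:hilbert}, Corollary~\ref{cor:hilbert} and Theorem~\ref{thm:split}. Lemmas~\ref{lem:adequate} and~\ref{lem:back} give $\vdash_XA$.\qed
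\end{proof}

\section{Incompleteness}\label{sec:incompl}

The following five formulas are valid. In the first four, all modalities belong to one agent. The last one requires agents $a\ne b$.
\begin{gather*}
F_1=p\vee\Dia\bar p\qquad F_2=p\vee\Box\Dia\bar p\qquad F_3=\Dia\bar p\vee\Box\Box p\\
F_4=p\vee q\vee\Box(\Dia\bar p\wedge\Dia\bar q)\qquad F_5=p\vee\Box_b\Dia_a\Dia_b\bar p
\end{gather*}
If a step of $\ODEL[\Opt]$ has a static conclusion, then it has a static premise and uses a static rule. So we only need to consider static proofs.

\begin{lemma}\label{lem:models}
In each row of the following table, if $X$ contains none of the omitted rules, then the formula is not provable in $\ODEL[X]$.
\[
\begin{array}{c|c||c|c|c|c}
\text{omitted}&\text{formula}&W&R&S&\text{$p$ true at}\\\hline
\rn t,\rn{t'}&F_1&\{0\}&\emptyset&\emptyset&\text{no point}\\
\rn5,\rn{5'}&F_2&\{0,1\}&\le&\le&1\\
\rn5,\rn{t'}&F_2&\{0,1\}&\{(0,1),(1,1)\}&\le&1\\
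\rn4,\rn{4'},\rn{5'}&F_3&\{0,1,2\}&\mathrm{id}\cup\{(0,1),(1,2)\}&W^2\setminus\{(0,2)\}&0,1
\end{array}
\]
\end{lemma}

\begin{proof}
On the set $W$, interpret all boxes by the relation $R$ and all diamonds by the relation $S$. All contexts are monotone. The propositional rules, $\rn e$ and $\rn{k'}$ preserve truth at each point. So does $\rn k$, because $R\subseteq S$. The other rules preserve truth under the following conditions:
\[
\begin{array}{ll@{\qquad}ll}
\rn t:&S\text{ is reflexive}&\rn{t'}:&R\text{ is reflexive}\\
\rn4:&R\text{ is transitive}&\rn{4'}:&S\text{ is transitive}\\
\rn5:&xRy\text{ implies }S(x)\subseteq S(y)&\rn{5'}:&xSy\text{ implies }R(x)\subseteq R(y).
\end{array}
\]
In each row, the conditions hold for all rules that are not omitted, and the formula is false at $0$.\qed
\end{proof}

For $F_4$ and $F_5$ we trace occurrences through a proof that does not use $\rn{k'}$. A \defn{node} is an occurrence of $\top$, of an atom, of a negated atom, or of the connective $\wedge$. Every node in the premise of a step has a \defn{descendant} in the conclusion. For a node in the context or in a schematic letter, it is the corresponding node; note that each letter in the premise of a rule occurs exactly once in its conclusion. The displayed $\wedge$ of $\rn s$ descends to the displayed $\wedge$. The premise of $\rn e$ descends to the new $\top$, the premise of the rule $\top$ to the left $\top$, and the premise of $\rn{ai}$ to both new nodes.

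The \defn{prefix} of a node is the word of modalities above it, read from the root. A step changes a prefix in at most one of the following ways. The rule $\rn e$ appends a box to the prefix of its $\top$. The rule $\rn k$ turns a $\Box_c$ into $\Dia_c$. The rule $\rn t$ inserts a diamond, and $\rn{t'}$ deletes a box. The rules $\rn4$, $\rn{4'}$, $\rn5$ and $\rn{5'}$ rewrite a factor by
\[
\Box_c\mapsto\Box_c\Box_c\qquad\Dia_c\Dia_c\mapsto\Dia_c\qquad\Dia_c\mapsto\Box_c\Dia_c\qquad\Dia_c\Box_c\mapsto\Box_c .
\]
Inspection of the rules gives three facts.
\begin{enumerate}
\item[(T1)] Without $\rn{t'}$, a nonempty prefix stays nonempty.
\item[(T2)] Without $\rn{5'}$, a node under a diamond stays under a diamond.
\item[(T3)] A node outside all conjunctions stays outside all conjunctions, unless the rule $\top$ is applied to it.
\end{enumerate}

\begin{lemma}\label{lem:F4}
If $\rn{k'}\notin X$ and $\{\rn{t'},\rn{5'}\}\not\subseteq X$, then $F_4$ is not provable in $\ODEL[X]$.
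\end{lemma}

\begin{proof}
Suppose there is a proof, and follow its initial $\top$. As $F_4$ contains no $\top$, one of the rules $\rn{ai}$ and $\top$ is eventually applied to this node. The first such rule cannot be $\rn{ai}$: by (T3), $F_4$ would then contain a negated atom outside all conjunctions. So it is the rule $\top$.

Let $\kappa$ denote the conjunction created there, and its descendants. Let $o$ denote its left $\top$ and the descendants of that node, where at $\rn{ai}$ we choose the positive atom. At first, $\kappa$ and $o$ have the same modalities above them. In $F_4$, the prefix of $\kappa$ is $\Box$ and the prefix of $o$ is empty.

Suppose that $\rn{t'}\notin X$. By (T1) the prefix of $o$ is always empty, so $\kappa$ starts with the empty prefix. Every possible change to the prefix of a conjunction preserves the property of being empty or ending in a diamond. The final prefix $\Box$ does not have this property, a contradiction.

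Suppose that $\rn{5'}\notin X$. By (T2), neither $\kappa$ nor $o$ is ever under a diamond. We claim that every box above $\kappa$ is above $o$. This is true at first. Consider a box above $\kappa$ in the conclusion of a later step. If it lies in the context or in a schematic letter, or is displayed by $\rn4$, then it comes from a box above $\kappa$ in the premise, and it lies above the descendants of all nodes under that box. So it is above $o$. It is not displayed by $\rn e$, which has only $\top$ under its box, nor by $\rn5$, which would put $\kappa$ under a diamond. If it is displayed by $\rn k$, then $o$ is under the box of the premise and does not go under the new diamond, so $o$ stays under the box. This proves the claim. But the claim fails in $F_4$.\qed
\end{proof}

\begin{lemma}\label{lem:F5}
If $n\ge2$ and $\rn t,\rn{5'}\notin X$, then $F_5$ is not provable in $\ODEL[X]$.
\end{lemma}

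\begin{proof}
Suppose there is a proof. If the premise of a step contains a conjunction, so does its conclusion. Hence the proof contains no conjunction, and does not use $\rn{k'}$. Its initial $\top$ must be consumed by $\rn{ai}$. This creates nodes $o$ and $\bar o$, which descend to $p$ and $\bar p$ in $F_5$. By (T2), $o$ is never under a diamond.

The modalities above both nodes form an initial segment of the prefix of $\bar o$, and they are all boxes. Call them shared, and let $\pi$ be the rest of the prefix of $\bar o$. At first $\pi$ is empty. A step can change $\pi$ only as follows.
\begin{itemize}
\item The rules $\rn{t'}$ and $\rn4$ delete or double a box of $\pi$. On a shared box they leave $\pi$ unchanged.
\item The rules $\rn{4'}$ and $\rn5$ rewrite $\Dia_c\Dia_c\mapsto\Dia_c$ or $\Dia_c\mapsto\Box_c\Dia_c$ in $\pi$.
\item The rule $\rn k$ turns a $\Box_c$ of $\pi$ into $\Dia_c$, or it separates $o$ and $\bar o$ at the last shared box. In the second case $\bar o$ receives the diamond, which is put in front of $\pi$.
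\item The rule $\rn c$ can make further modalities shared, which removes an initial segment of $\pi$.
\end{itemize}
Each of these changes preserves the following property: every box in $\pi$ is immediately followed by a modality of the same agent. In $F_5$ we have $\pi=\Box_b\Dia_a\Dia_b$, which violates it.\qed
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $n\ge1$ and $X\subseteq\Opt$. Let $\mathcal L$ be the set of static formulas, of\/ $\PAL$-formulas, or of all formulas. Then $\ODEL[X]$ is sound, and it proves all valid formulas of $\mathcal L$ if and only if $X$ is adequate. If $X$ is adequate, then every proof in $\ODEL[\Opt]+\cut$ is transformed by the syntactic procedure above into a proof in $\ODEL[X]$ with the same conclusion.
\end{theorem}

\begin{proof}
Soundness is Theorem~\ref{thm:sound}, and completeness for adequate $X$ is Theorem~\ref{thm:compl}. The procedure is that of Theorem~\ref{thm:cut}, with Lemma~\ref{lem:adequate} applied to the resulting split proof.

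Conversely, suppose that $\ODEL[X]$ proves all valid static formulas. If $\{\rn{t'},\rn{5'}\}\subseteq X$, we are done, so assume otherwise. Then $\rn{k'}\in X$ by Lemma~\ref{lem:F4}. The second and third rows of Lemma~\ref{lem:models} give $\rn5\in X$. The fourth row shows that $X$ contains $\rn4$, $\rn{4'}$ or $\rn{5'}$. If $\rn t\in X$, then $X$ contains a set in~\eqref{eq:many}. If $\rn t\notin X$, the first row gives $\rn{t'}\in X$, and hence $\rn{5'}\notin X$. Then $X$ contains a set in~\eqref{eq:one}, and $n=1$ by Lemma~\ref{lem:F5}.\qed
\end{proof}

\begin{corollary}
The system $\OPAL$ remains complete, and still admits cut, without the two rules~\eqref{eq:extra}. With indexed modalities, the same holds for any finite number of agents. It becomes incomplete if any one of $\rn{k'}$, $\rn t$, $\rn4$, $\rn5$ is removed.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $X_0$ and to its proper subsets. A cut-free proof of a $\PAL$-formula contains only $\PAL$-formulas, and the rules~\eqref{eq:extra} cannot occur in a cut-free proof of a static formula.\qed
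\end{proof}

\begin{corollary}
Let $X$ contain at least one of $\rn t,\rn{t'}$ and at least one of $\rn5,\rn{5'}$. Then $\ODEL[X]+\cut$ is complete, and the cut is admissible in $\ODEL[X]$ iff $X$ is adequate.
\end{corollary}

\begin{proof}
With the cut, modus ponens follows from
\[
(\bot\vee A)\wedge(B\vee\bar A)\step(\bot\vee B)\vee(A\wedge\bar A)\step(\bot\vee B)\vee\bot\equiv B.
\]
Each of the axioms $\rn T$ and $\rn5$ is obtained from a formula $\bar G\vee G$ by one step, using either rule of the corresponding pair. By Lemma~\ref{lem:basic}, whose proof also applies with the cut, all theorems of $\Sfive_n$ are provable. Completeness follows by Lemma~\ref{lem:back}, as in Theorem~\ref{thm:compl}. So the cut is admissible iff $\ODEL[X]$ is complete.\qed
\end{proof}

\begin{remark}
Suppose we choose as down-rules exactly one rule from each of the dual pairs $\rn t/\rn{t'}$, $\rn4/\rn{4'}$ and $\rn5/\rn{5'}$. By Theorem~\ref{thm:main}, the choice between $\rn4$ and $\rn{4'}$ never matters, and the other two choices decide completeness as follows.
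\[
\begin{array}{c|c|c}
&\rn5&\rn{5'}\\\hline
\rn t&\text{complete iff $\rn{k'}$ is present}&\text{never complete}\\
\rn{t'}&\text{complete iff $\rn{k'}$ is present and $n=1$}&\text{always complete}
\end{array}
\]
The upper left entry is the choice of $\OPAL$. The lower right entry is Stouppa's choice, as described in~\cite[\S7]{LS}. This explains why the first needs $\rn{k'}$ and the second does not. These are also the only two entries that work for several agents.
\end{remark}

\section{Conclusion}

We have extended the completeness and cut admissibility theorem of~\cite{LS} to multi-agent $\DEL$ with finite $\Sfive$ event models and factual change. The static part of the cut elimination is internal, and we have found all subsets of $\Opt$ for which the cut-free system is complete. We end with three questions that our results do not settle.

\medskip\noindent\textbf{Other cores:} The classification concerns the core of Figure~\ref{fig:rules}. Our proof for $F_4$ depends on how conjunctions are created, so the list may change if further propositional rules, such as cocontraction and coweakening, are added.

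\medskip\noindent\textbf{Proof complexity:} Splitting duplicates subproofs, and the translation $A^\circ$ duplicates preconditions. We have not bounded the size of the resulting proofs. It would also be useful to know whether the redundant rules~\eqref{eq:extra} can shorten proofs substantially.

\medskip\noindent\textbf{Interpolation:} Theorem~\ref{thm:cut} separates a proof into a static and a dynamic part. Computing interpolants that retain announcements, as proposed in~\cite{LS}, seems instead to call for a splitting theorem that keeps the events in place.

\end{document}
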